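\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}^*}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\scone}{\operatorname{cone}_\sigma}

\title{Closure-Free KKT Characterization of Highly Robust Solutions\\ in Multi-Objective Programming in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies highly robust solutions of nonsmooth nonconvex multi-objective problems with uncertain objectives and constraints. The KKT conditions of Rahimi and Soleimani-damaneh for these solutions involve weak$^*$ closed convex hulls of active subgradients. We show that, at every interior scenario, these hulls can be replaced by an absolutely convergent series of active subgradients, with a positive multiplier for each objective. For Lipschitz objectives the multipliers obey explicit bounds, and we identify the weakest constraint qualification under which such bounds exist. We also determine the spaces in which the rule is valid. Under the usual compactness assumptions it holds exactly when the space contains no copy of $\ell_1$, and without them exactly when the space is reflexive. The multipliers decay at a uniform geometric rate exactly in B-convex spaces, and finite sums suffice exactly in finite dimensions. Under first-order regularity, and with no convexity, the conditions are also sufficient. This yields a formula for the local radius of high robustness.
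\end{abstract}

\section{Introduction}\label{s1}

Decision models with several conflicting criteria are seldom built on exact data. Robust optimization responds by letting the data range over prescribed uncertainty sets \cite{ben}. Ide and Sch\"obel \cite{ide} surveyed the ways of doing this for multi-objective problems. One of the most demanding asks for a feasible point that is efficient in every scenario, and such points are called highly robust. Bitran \cite{bit} considered them for linear problems with interval coefficients, and Dranichak and Wiecek \cite{dra} for more general linear problems. Goberna et al.\ \cite{gob} estimated how much uncertainty a convex problem can bear while retaining such a solution.

Rahimi and Soleimani-damaneh \cite{rs} treated nonsmooth nonconvex problems with objectives $f_i(x)-\langle u_i,x\rangle$ and constraints $g_j(x,v_j)\le0$, $v_j\in\V_j$. Their principal result \cite[Theorem 12]{rs} is set in an Asplund space, under compactness and closedness assumptions on the constraint data. It states that, at a local highly robust weakly efficient solution $\bar x$, each scenario $u$ has nonnegative multipliers, not all zero, with
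\begin{equation}\label{old}
\sum_i\lambda_iu_i\in\sum_i\lambda_i\circ\partial f_i(\bar x)+\sum_j\mu_j\cl^*\co\{\partial_xg_j(\bar x,v_j):v_j\text{ active}\}.
\end{equation}
A condition of Mangasarian--Fromovitz type serves to exclude $\lambda=0$, and a converse is obtained under generalized convexity.

Because of the weak$^*$ closure, \eqref{old} does not say which constraint scenarios carry the multipliers. Such closures are common in the subject. They occur in the robust optimality conditions of Chuong \cite{chu} and of Saadati and Oveisiha \cite{saa}, and in the formulas for subdifferentials of suprema of Mordukhovich and Nghia \cite{mn2}, P\'erez-Aros \cite{per}, and Caro and Hantoute \cite{car}. They have been avoided by assuming that the relevant cone is closed \cite{mn1}, that the normal cone is described by finite sums \cite{cy}, or that the constraints are concave in $v_j$ \cite[Corollary 3]{rs}. Another option is to admit measures as multipliers \cite{cor}. For countably many convex constraints, Hantoute et al.\ \cite{han} obtained summable multipliers together with an additional limiting term.

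The results closest to ours are finite-dimensional. Goberna and Kanzi \cite{gk} described isolated efficient solutions of convex semi-infinite problems by perturbed KKT conditions. For norm-based robust solutions, Rahimi and Soleimani-damaneh \cite{rn} removed a closure by observing that a dense convex subset of $\R^n$ is the whole space. That observation fails in infinite dimensions.

The proof of \eqref{old} treats each scenario separately. By using neighbouring scenarios together, we prove in Theorem \ref{main} that, for Lipschitz objectives, every interior scenario satisfies
\begin{equation}\label{new}
\sum_i\lambda_iu_i\in\sum_i\lambda_i\partial^Cf_i(\bar x)+\sum_k\mu_k\partial_xg_{j_k}(\bar x,v_k),\qquad g_{j_k}(\bar x,v_k)=0.
\end{equation}
Here $\sum_k\mu_k$ is finite, every $\lambda_i$ is positive, and both are bounded explicitly. The Mangasarian--Fromovitz condition is relaxed to a condition of Abadie type, which is also necessary for such bounds (Theorem \ref{cqnec}). The requirements on the decision space $X$ are exact (Theorems \ref{main} and \ref{sharp}):
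\begin{center}
\begin{tabular}{ll}
\hline
Form of the rule \eqref{new} & Valid if and only if\\
\hline
series, under the compactness assumptions of \cite{rs} & $X$ contains no copy of $\ell_1$\\
series, for arbitrary sets $\V_j$ & $X$ is reflexive\\
series with uniform geometric decay, compact case & $X$ is B-convex\\
finite sum & $\dim X<\infty$\\
\hline
\end{tabular}
\end{center}
The first line covers every Asplund space. Theorem \ref{asp} treats the non-Lipschitz objectives allowed in \cite{rs}, and Theorem \ref{char} gives a converse without generalized convexity.

The functional analytic tools are classical: Haydon's theorem \cite{hay}, Maurey's lemma \cite{pis}, and the iteration from the proof of the open mapping theorem, as used for convex series by Lifshits \cite{lif} and Jameson \cite{jam}. Our contribution is the multiplier rule, its converse, and the determination of its range of validity. The rule has two restrictions. It concerns interior scenarios, which is unavoidable by Example \ref{bdry}. It also uses convex subdifferentials of the objectives; with Mordukhovich subdifferentials we obtain only the norm closure version in Theorem \ref{asp}.

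Section \ref{s2} collects the tools, and Section \ref{s3} sets out the problem and the constraint qualifications. Section \ref{s4} contains the necessary conditions, their sharpness, and the converse. Ball, ellipsoidal, and polyhedral uncertainty sets are considered in Section \ref{s5}.

\section{Preliminaries}\label{s2}

Throughout, $X\ne\{0\}$ is a real Banach space and $\B$ is the closed unit ball of $X^*$. For $S\subseteq X^*$, we write $\cl S$, $\cl^*S$, and $\co S$ for the norm closure, the weak$^*$ closure, and the convex hull. The set of convex combinations of at most $N$ points of $S$ is $\co_NS$, and $\sigma_S(d):=\sup_{x^*\in S}\langle x^*,d\rangle$. Interiors refer to the norm topology. By separation, a nonempty weak$^*$ closed convex set $D$ contains $S$ if and only if $\sigma_S\le\sigma_D$. For bounded $S$ we put
\[
\scone S:=\Big\{\sum_k\mu_ky_k^*:\ y_k^*\in S,\ \mu_k\ge0,\ \sum_k\mu_k<\infty\Big\},
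\]
where the sums are empty, finite, or countable.

Let $\varphi$ be $L$-Lipschitz around $x$. Its upper Dini derivative
\[
\varphi^+(x;d):=\limsup_{t\downarrow0}\frac{\varphi(x+td)-\varphi(x)}t
\]
is positively homogeneous and $L$-Lipschitz in $d$. Clarke's derivative $\varphi^\circ(x;\cdot)$ is the support function of Clarke's subdifferential $\partial^C\varphi(x)\subseteq L\B$; see \cite{cla}. Following Pshenichnyi \cite{psh}, a nonempty weak$^*$ compact convex set $A$ with $\varphi^+(x;\cdot)\le\sigma_A$ is called an \emph{upper convex approximation} of $\varphi$ at $x$. The set $\partial^C\varphi(x)$ is one, but there may be smaller ones, such as $\{1\}$ for $-|\cdot|$ at $0$.

For a lower semicontinuous (lsc) function, $\partial^C\varphi(x)$ consists of all $x^*$ such that $(x^*,-1)$ lies in Clarke's normal cone to $\epi\varphi$ at $(x,\varphi(x))$. This cone is weak$^*$ closed and convex. We use the Mordukhovich subdifferential $\partial\varphi$, the singular subdifferential $\partial^\infty\varphi$, and sequential normal epi-compactness (SNEC) as defined in \cite{mor}. The symbol $\lambda\circ\partial\varphi(x)$ means $\lambda\partial\varphi(x)$ if $\lambda>0$ and $\partial^\infty\varphi(x)$ if $\lambda=0$.

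In an Asplund space, Clarke's normal cone contains Mordukhovich's, and a Lipschitz function is SNEC and satisfies $\partial^\infty\varphi(x)=\{0\}$ and $\partial^C\varphi(x)=\cl^*\co\partial\varphi(x)$. The next lemma combines Fermat's rule with \cite[Theorems 3.36 and 3.46]{mor}.

\begin{lemma}\label{calc}
Let $X$ be Asplund. Let $\varphi_1,\dots,\varphi_m$ be lsc around $\bar x$ and vanish at $\bar x$, and let $\bar x$ be a local minimizer of their maximum.
\begin{itemize}
\item[(a)] Suppose that all but one of them are SNEC at $\bar x$, and that elements $x_l^*\in\partial^\infty\varphi_l(\bar x)$ have sum zero only if they all vanish. Then $0\in\sum_l\alpha_l\circ\partial\varphi_l(\bar x)$ for some $\alpha_l\ge0$ with sum one.
\item[(b)] If all of them are Lipschitz around $\bar x$, then $0\in\partial(\sum_l\alpha_l\varphi_l)(\bar x)$ for some $\alpha_l\ge0$ with sum one. Moreover, the subdifferential of any finite sum of Lipschitz functions is contained in the sum of their subdifferentials.
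\end{itemize}
\end{lemma}

A Banach space fails to be \emph{B-convex} if, for every $n$, its unit ball contains vectors $z_1,\dots,z_n$ with $\|\sum a_lz_l\|\ge\frac12\sum|a_l|$ for all scalars $a_l$. The space $X$ is B-convex if and only if $X^*$ is, and if and only if it has nontrivial type \cite[Chapter 13]{djt}. Uniformly convex spaces are B-convex. Neither B-convex spaces nor Asplund spaces contain an isomorphic copy of $\ell_1$.

\begin{lemma}\label{hull}
Let $\emptyset\ne S\subseteq R\B$.
\begin{itemize}
\item[(a)] If $X$ is reflexive, or if $X$ contains no copy of $\ell_1$ and $S$ is weak$^*$ compact, then $\cl^*\co S=\cl\co S$.
\item[(b)] If $X$ is B-convex, then for each $\varepsilon>0$ there is an integer $N=N_X(\varepsilon)$, independent of $S$ and $R$, such that $\cl\co S\subseteq\co_NS+\varepsilon R\B$. In a Hilbert space one can take $N=\lfloor\varepsilon^{-2}\rfloor+1$.
\end{itemize}
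\end{lemma}
\begin{proof}
The reflexive case of (a) is Mazur's theorem. Haydon \cite{hay} proved that, if $X$ contains no copy of $\ell_1$, every weak$^*$ compact convex subset of $X^*$ is the norm closed convex hull of its extreme points. By Milman's theorem, the extreme points of $\cl^*\co S$ lie in $S$. Part (b) is Maurey's lemma in $X^*$; see \cite{pis,bru,ik}.
\end{proof}

The following iteration is standard \cite{lif,jam}.

\begin{lemma}\label{series}
Let $A,S\subseteq X^*$ be bounded, with $A$ closed and convex, and suppose that $\delta\B\subseteq A+S+\frac\delta2\B$ for some $\delta>0$. Then each $z\in\frac\delta2\B$ has the form $a+\sum_{m\ge1}2^{-m}s_m$ with $a\in A$ and $s_m\in S$.
\end{lemma}
\begin{proof}
Put $z_1:=2z$, and inductively write $z_m=a_m+s_m+\frac12z_{m+1}$ with $a_m\in A$, $s_m\in S$, and $z_{m+1}\in\delta\B$. Then $z=\sum_m2^{-m}(a_m+s_m)$, and $\sum_m2^{-m}a_m\in A$.
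\end{proof}

Our last tool comes from the theory of exhaustive families of convex approximations \cite{dem}.

\begin{lemma}\label{ray}
Let $\|d\|=1$ and $|\beta|\le L$. Then $h(z):=\inf_{t\ge0}\{\beta t+L\|z-td\|\}$ is sublinear and $L$-Lipschitz, and $h(d)=\beta$.
\end{lemma}
\begin{proof}
The expression in braces is jointly sublinear in $(z,t)$. It is at least $-L\|z\|$, and it equals $L\|z\|$ at $t=0$. For $z=d$ it equals $\beta t+L|1-t|$, which is smallest at $t=1$.
\end{proof}

\section{Highly Robust Solutions and Constraint Qualifications}\label{s3}

Let $I:=\{1,\dots,p\}$ and $J:=\{1,\dots,q\}$, and let $\U_i\subseteq X^*$, $i\in I$, and $\V_j$, $j\in J$, be nonempty sets. As in \cite{rs}, we consider the family $(P_\U)$ of problems
\[
(P_u):\qquad\min\ \big(f_1(x)-\langle u_1,x\rangle,\dots,f_p(x)-\langle u_p,x\rangle\big)\quad\text{s.t.}\quad x\in\Omega,
\]
indexed by the scenarios $u\in\U:=\prod_i\U_i$. Here
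\[
\Omega:=\{x\in X:G(x)\le0\},\qquad G(x):=\sup\{g_j(x,v):j\in J,\ v\in\V_j\}.
\]
We fix $\bar x\in\Omega$, at which all $f_i$ are finite, and put
\[
\varphi_i(x,u):=f_i(x)-f_i(\bar x)-\langle u_i,x-\bar x\rangle.
\]
Thus $\bar x$ is a local weakly efficient solution of $(P_u)$ when $\max_i\varphi_i(x,u)\ge0$ for all $x\in\Omega$ near $\bar x$.

\begin{definition}
The point $\bar x$ is a \emph{local highly robust weakly} (resp.\ \emph{strictly}) \emph{efficient solution} of $(P_\U)$ if it has a neighbourhood $\mathcal B$ such that $\max_i\varphi_i(x,u)\ge0$ (resp.\ $>0$) for all $x\in(\Omega\cap\mathcal B)\setminus\{\bar x\}$ and all $u\in\U$.
\end{definition}

For $r>0$, let
\[
\U^r:=\{u:\ u_i+r\B\subseteq\U_i\text{ for all }i\in I\}.
\]
A scenario is called \emph{interior} if it belongs to some $\U^r$. The following assumption is in force for the rest of the paper.
\begin{itemize}
\item[(H1)] On one neighbourhood of $\bar x$, all functions $g_j(\cdot,v)$ are Lipschitz with a common constant $L_g>0$.
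\end{itemize}
In particular, $G$ is Lipschitz around $\bar x$. The symbol $\partial_xg_j$ denotes Clarke's partial subdifferential. If $X$ is Asplund, it may instead denote Mordukhovich's throughout. In both cases its support function is Clarke's derivative. Set
\[
K:=\bigcup\{\partial_xg_j(\bar x,v):j\in J,\ v\in\V_j,\ g_j(\bar x,v)=0\},\qquad K_0:=K\cup\{0\},
\]
\[
C:=\cl^*\co K_0,\qquad s:=\sigma_{K_0},\qquad\Lambda:=\{d\in X:s(d)=0\}.
\]
Then $K\subseteq L_g\B$, and $\Lambda$ is the linearized cone of the constraints.

\begin{definition}\label{dkkt}
A \emph{discrete KKT representation} of a scenario $u$, with respect to sets $A_1,\dots,A_p\subseteq X^*$, is an identity
\begin{equation}\label{rep}
\sum_{i\in I}\lambda_iu_i=\sum_{i\in I}\lambda_ix_i^*+\sum_k\mu_ky_k^*,
\end{equation}
where $\lambda_i\ge0$, $\sum_i\lambda_i=1$, $x_i^*\in A_i$, $y_k^*\in K$, $\mu_k\ge0$, and $\sum_k\mu_k<\infty$. The last sum is empty, finite, or countable.
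\end{definition}

Each $y_k^*$ is a subgradient at $\bar x$ of a constraint that is active at $\bar x$, so complementarity is built in. The next assumption is used only where stated. Conditions (i)--(iii) of \cite[Theorem 12]{rs} imply both (H1) and (H2).
\begin{itemize}
\item[(H2)] For each $j$ with $\sup_vg_j(\bar x,v)=0$, the set $\V_j$ is a Hausdorff space. For some $\varepsilon>0$, the set $\{v:g_j(\bar x,v)\ge-\varepsilon\}$ is compact and $g_j(\bar x,\cdot)$ is upper semicontinuous on it. Moreover, $\partial_xg_j$ is weak$^*$ closed, in the sense of nets, at each $(\bar x,v)$ with $g_j(\bar x,v)=0$.
\end{itemize}
The estimate in the next lemma is contained in the proof of \cite[Theorem 12]{rs}, whose argument we follow.

\begin{lemma}\label{sup}
Under (H2), the set $K$ is weak$^*$ compact and
\begin{equation}\label{est}
G(\bar x)<0\qquad\text{or}\qquad G^\circ(\bar x;\cdot)\le\sigma_K.
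\end{equation}
\end{lemma}
\begin{proof}
Fix $j$, and consider nets with $x_\alpha\to\bar x$, $g_j(\bar x,v_\alpha)\to0$, and $y_\alpha^*\in\partial_xg_j(x_\alpha,v_\alpha)$. By (H2), a subnet of $v_\alpha$ converges to some $v$ with $g_j(\bar x,v)=0$. By (H1), a further subnet of $y_\alpha^*$ converges weak$^*$, and by (H2) its limit lies in $K$. Taking $x_\alpha=\bar x$ and recalling that $J$ is finite, we see that $K$ is weak$^*$ compact.

Let $G(\bar x)=0$ and $d\in X$, and choose $x_n\to\bar x$ and $t_n\downarrow0$ that realize $G^\circ(\bar x;d)$. Along a subsequence, there are a fixed $j$ and points $v_n$ with $g_j(x_n+t_nd,v_n)\ge G(x_n+t_nd)-t_n^2$. By (H1), $g_j(\bar x,v_n)\to0$. Lebourg's mean value theorem \cite[Theorem 2.3.7]{cla} gives $z_n\to\bar x$ and $y_n^*\in\partial_xg_j(z_n,v_n)$ with
\[
\frac{G(x_n+t_nd)-G(x_n)}{t_n}\le\frac{g_j(x_n+t_nd,v_n)-g_j(x_n,v_n)}{t_n}+t_n\le\langle y_n^*,d\rangle+2t_n.
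\]
By the first paragraph, $y_n^*$ has a weak$^*$ cluster point in $K$. Hence $G^\circ(\bar x;d)\le\sigma_K(d)$.
\end{proof}

We say that \emph{CQ2} holds if $0\notin\cl^*\co K$. This follows from the condition of the same name in \cite{rs}. To state a weaker condition, put
\[
\rho(d):=\liminf_{t\downarrow0}\frac{\dist(\bar x+td;\Omega)}t.
\]
This function is positively homogeneous and $1$-Lipschitz, satisfies $0\le\rho(d)\le\|d\|$, and vanishes exactly on the contingent cone $T(\bar x;\Omega)$.

\begin{definition}
For $\varepsilon>0$, let $\kappa(\varepsilon)$ be the least $\kappa\ge0$ such that
\begin{equation}\label{cq3}
\rho(d)\le\kappa\,s(d)+\varepsilon\|d\|\qquad\text{for all }d\in X,
\end{equation}
with $\kappa(\varepsilon):=\infty$ if there is none. We say that \emph{CQ3} holds if $\kappa(\varepsilon)<\infty$ for every $\varepsilon>0$.
\end{definition}

CQ3 is a relaxed form of the strong Abadie condition that Wei et al.\ \cite{wei} studied for convex multifunctions.

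\begin{proposition}\label{cqs}
\begin{itemize}
\item[(a)] Under \eqref{est}, CQ2 implies CQ3, with $\kappa(\varepsilon)\le1/\dist(0;\cl^*\co K)$.
\item[(b)] Under \eqref{est}, an error bound $\dist(x;\Omega)\le\kappa_0\max\{G(x),0\}$ for $x$ near $\bar x$ implies CQ3, with $\kappa(\varepsilon)\le\kappa_0$.
\item[(c)] If $\dim X<\infty$, then CQ3 is equivalent to Abadie's condition $\Lambda\subseteq T(\bar x;\Omega)$.
\end{itemize}
\end{proposition}
\begin{proof}
If $G(\bar x)<0$, then $\rho\equiv0$. In (a) and (b) we may therefore assume that $G(\bar x)=0$.

(a) For $0<\gamma<\dist(0;\cl^*\co K)$, separation gives a unit vector $e$ with $\sigma_K(e)\le-\gamma$. Given $d$ and $\eta>0$, the vector $d':=d+\gamma^{-1}(s(d)+\eta)e$ satisfies $G^\circ(\bar x;d')\le\sigma_K(d')\le-\eta$. So $\bar x+td'\in\Omega$ for small $t>0$, and $\rho(d)\le\|d-d'\|=(s(d)+\eta)/\gamma$. Now let $\eta\downarrow0$ and $\gamma\uparrow\dist(0;\cl^*\co K)$.

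(b) We have $\rho(d)\le\kappa_0\max\{G^\circ(\bar x;d),0\}\le\kappa_0s(d)$.

(c) CQ3 forces $\rho=0$ on $\Lambda$. Conversely, under Abadie's condition the continuous function $s$ is positive on the compact set $\{d:\|d\|=1,\ \rho(d)\ge\varepsilon\}$. Hence $s\ge\gamma$ there for some $\gamma>0$, and \eqref{cq3} holds with $\kappa=1/\gamma$.
\end{proof}

\section{Characterization of High Robustness}\label{s4}

We first derive necessary conditions, then test their hypotheses, and finally prove a converse. The assumption on the space is the following.
\begin{itemize}
\item[(S)] Either $X$ is reflexive, or $X$ contains no copy of $\ell_1$ and $K_0$ is weak$^*$ compact.
\end{itemize}
By Lemma \ref{sup}, (S) holds in every Asplund space under (H2). Theorem \ref{main} is our main result. Its efficiency hypothesis is weaker than local high robustness, since the neighbourhood may depend on the scenario.

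\begin{theorem}\label{main}
Assume (S) and CQ3. Let each $f_i$ be Lipschitz around $\bar x$, with an upper convex approximation $A_i$ at $\bar x$. Suppose that $\bar x$ is a local weakly efficient solution of every problem in $(P_\U)$. Let $u\in\U^r$, and choose $L>0$ such that, for each $i$, $\varphi_i(\cdot,u)$ is $L$-Lipschitz around $\bar x$ and $A_i-u_i\subseteq L\B$. Put
\[
M:=(L+r)\,\kappa\Big(\frac r{2(L+r)}\Big).
\]
\begin{itemize}
\item[(a)] The scenario $u$ has a discrete KKT representation with respect to $A_1,\dots,A_p$ in which
\begin{equation}\label{bounds}
\lambda_i\ge\frac r{p(4L+r)}\quad\text{for all }i\in I,\qquad\sum_k\mu_k\le M.
\end{equation}
\item[(b)] If $X$ is B-convex and $M>0$, one can require in addition that
\[
\sum_{k>nN}\mu_k\le2^{-n}M\quad\text{for all }n\ge1,\qquad\text{where }N:=N_X\Big(\frac r{4ML_g}\Big).
\]
\item[(c)] If $\dim X=n<\infty$, one can require in addition to \eqref{bounds} that there are at most $n+1$ terms $\mu_ky_k^*$.
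\end{itemize}
\end{theorem}
\begin{proof}
The set $A:=\co\bigcup_i(A_i-u_i)$ is weak$^*$ compact and convex.

\emph{Step 1.} We show that
\begin{equation}\label{ball}
\tfrac r2\B\subseteq A+MC.
\end{equation}
Fix $d\ne0$, and choose $w\in\B$ with $\langle w,d\rangle=\|d\|$. The scenario $u':=(u_i+rw)_{i\in I}$ belongs to $\U$. Hence the function
\[
\Psi(x):=\max_i\varphi_i(x,u')=\max_i\varphi_i(x,u)-r\langle w,x-\bar x\rangle
\]
is nonnegative on $\Omega$ near $\bar x$. It is also $(L+r)$-Lipschitz near $\bar x$. As $\bar x\in\Omega$, the points of $\Omega$ that are almost nearest to $\bar x+td$ tend to $\bar x$ as $t\downarrow0$. Thus, for small $t>0$,
\[
\Psi(\bar x+td)\ge-(L+r)\dist(\bar x+td;\Omega).
\]
Divide by $t$, take upper limits, and use \eqref{cq3} with $\varepsilon=r/(2(L+r))$. This gives
\[
\sigma_A(d)-r\|d\|\ge\max_i\{f_i^+(\bar x;d)-\langle u_i,d\rangle\}-r\|d\|\ge-(L+r)\rho(d)\ge-Ms(d)-\tfrac r2\|d\|.
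\]
Therefore $\sigma_A+Ms\ge\frac r2\|\cdot\|$. Since $A+MC$ is weak$^*$ compact and convex, \eqref{ball} follows.

\emph{Step 2.} By (S) and Lemma \ref{hull}(a), $C=\cl\co K_0$. So \eqref{ball} gives
\begin{equation}\label{approx}
\tfrac r2\B\subseteq A+M\co K_0+\tfrac r4\B.
\end{equation}
By Lemma \ref{series}, every $z\in\frac r4\B$ can be written as
\begin{equation}\label{zrep}
z=a+My,\qquad a\in A,\qquad y=\sum_{m\ge1}2^{-m}c_m,\qquad c_m\in\co K_0.
\end{equation}

\emph{Step 3.} Pick $a_i\in A_i$, put $\tau:=r/(4L)$, and apply \eqref{zrep} to
\[
z:=-\frac\tau p\sum_i(a_i-u_i)\in\tfrac r4\B.
\]
Write $a=\sum_i\alpha_i(a_i'-u_i)$ with $a_i'\in A_i$, $\alpha_i\ge0$, and $\sum_i\alpha_i=1$. Define
\[
\lambda_i:=\frac{\alpha_i+\tau/p}{1+\tau},\qquad x_i^*:=\frac{\alpha_ia_i'+(\tau/p)a_i}{\alpha_i+\tau/p}\in A_i.
\]
Then $\sum_i\lambda_i=1$, $\lambda_i\ge\tau/(p(1+\tau))=r/(p(4L+r))$, and
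\[
0=\sum_i\lambda_i(x_i^*-u_i)+\frac M{1+\tau}\,y.
\]
Expand each $c_m$ as a convex combination of points of $K_0$, list the terms in the order of $m$, and delete those with vector $0$. This proves (a).

For (b), Lemma \ref{hull}(b) allows us to replace $\co K_0$ by $\co_NK_0$ in \eqref{approx} and \eqref{zrep}. The terms arising from $c_1,\dots,c_n$ then occupy at most the first $nN$ places. The remaining terms have total weight at most $2^{-n}M$.

For (c), the closure of the convex set $A+M\co K_0$ contains $\frac r2\B$. In finite dimensions a convex set has the same interior as its closure, so $\frac r4\B\subseteq A+M\co K_0$. Thus Step 3 applies with $y\in\co K_0$, and Carath\'eodory's theorem finishes the proof.
\end{proof}

In a Hilbert space, part (b) holds with $N\le1+16M^2L_g^2/r^2$, whatever the dimension and the size of the sets $\V_j$.

\begin{remark}\label{tb}
Assumption (S) enters only in Step 2. It can be dropped if $K$ is totally bounded in norm. Indeed, choose a finite set $F\subseteq K$ with $Ms\le M\sigma_{F\cup\{0\}}+\frac r4\|\cdot\|$. Step 1 gives $\frac r4\B\subseteq A+M\co(F\cup\{0\})$, and Step 3 yields a representation that uses only $F$.
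\end{remark}

Theorem \ref{main}, Lemma \ref{sup}, and Proposition \ref{cqs}(a) give the following in the setting of \cite{rs}.

\begin{corollary}
Let $X$ contain no copy of $\ell_1$; for instance, let $X$ be Asplund. Assume (H2) and CQ2, and let each $f_i$ be Lipschitz around $\bar x$. If $\bar x$ is a local highly robust weakly efficient solution of $(P_\U)$, then every $u\in\U^r$ satisfies \eqref{new} with
\[
\sum_i\lambda_i=1,\qquad\lambda_i\ge\frac r{p(4L+r)},\qquad\sum_k\mu_k\le\frac{L+r}{\dist(0;\cl^*\co K)}.
\]
Here $L>0$ is a common Lipschitz constant of the functions $\varphi_i(\cdot,u)$ around $\bar x$.
\end{corollary}

The next example shows what is gained by passing from CQ2 to CQ3.

\begin{example}
Let $X=\R^2$, $\bar x=0$, and $g_1(x,v):=v^2x_1+vx_2$ for $v\in[0,1]$. Let $f_1=f_2=0$ and $\U_1=\U_2:=\{(a,b):0\le a\le b\le1\}$. Then $\Omega=\Lambda=\{x:x_2\le0,\ x_1+x_2\le0\}$, so $\bar x$ is highly robust weakly efficient and CQ3 holds. Since $0\in K$, CQ2 fails and \eqref{old} holds trivially with $\lambda=0$. The convex cone generated by $K$, namely $\{(a,b):0<a\le b\}\cup\{0\}$, is not closed. Nevertheless, each interior scenario has a representation. With $\lambda_1=\lambda_2=\frac12$ and $(a,b):=\frac12(u_1+u_2)$, take $v=a/b$ and $\mu=b^2/a$.
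\end{example}

We now turn to Mordukhovich subdifferentials and non-Lipschitz objectives. Part (a) of the next theorem is \eqref{old} with the norm closure in place of the weak$^*$ closure, and its proof follows \cite{rs}. Parts (b) and (c) strengthen it at interior scenarios.

\begin{theorem}\label{asp}
Let $X$ be Asplund and assume (H2). Let the $f_i$ be lsc around $\bar x$, with all but one of them SNEC at $\bar x$. Suppose that elements $x_i^*\in\partial^\infty f_i(\bar x)$ have sum zero only if they all vanish. Let $\bar x$ be a local highly robust weakly efficient solution of $(P_\U)$.
\begin{itemize}
\item[(a)] For each $u\in\U$ there are $\lambda_i\ge0$ and $\mu\ge0$ with $\sum_i\lambda_i+\mu=1$ and
\[
\sum_i\lambda_iu_i\in\sum_i\lambda_i\circ\partial f_i(\bar x)+\mu\cl\co K.
\]
The last term is omitted, and $\mu=0$, if $K=\emptyset$.
\item[(b)] If the $f_i$ are Lipschitz around $\bar x$, CQ2 holds, and $u$ is interior, then all $\lambda_i$ in (a) can be chosen positive.
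\item[(c)] Suppose that each $\partial f_i(\bar x)$ is nonempty and that
\begin{equation}\label{cqinf}
0\notin\sum_i\partial^\infty f_i(\bar x)+\cl^*\co K.
\end{equation}
Then every interior scenario has a discrete KKT representation with respect to the sets $\partial^Cf_i(\bar x)$, with all $\lambda_i>0$.
\end{itemize}
\end{theorem}
\begin{proof}
If $G(\bar x)<0$, then $\bar x$ is an interior point of $\Omega$ and $K=\emptyset$; in this case omit $G$ from the maxima below. If $G(\bar x)=0$, Lemmas \ref{sup} and \ref{hull}(a) give $K\ne\emptyset$ and
\begin{equation}\label{dG}
\partial G(\bar x)\subseteq\cl^*\co K=\cl\co K.
\end{equation}

(a) The point $\bar x$ is a local minimizer of $\max\{\varphi_1(\cdot,u),\dots,\varphi_p(\cdot,u),G\}$. Adding a continuous affine function translates $\partial$ and affects neither $\partial^\infty$ nor the SNEC property. The claim thus follows from Lemma \ref{calc}(a) and \eqref{dG}.

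(b) Let $u\in\U^r$, and let $L>0$ be a Lipschitz constant of all $\varphi_i(\cdot,u)$ near $\bar x$. For $x\in\Omega\cap\mathcal B$, use the scenario $(u_i+rw)_{i\in I}$, where $w\in\B$ and $\langle w,x-\bar x\rangle=\|x-\bar x\|$. This gives $\max_i\varphi_i(x,u)\ge r\|x-\bar x\|$. Hence the functions
\[
\psi_i:=\varphi_i(\cdot,u)+\frac r{pL}\sum_{l\in I}\varphi_l(\cdot,u)
\]
satisfy $\max_i\psi_i\ge0$ on $\Omega$ near $\bar x$. Apply Lemma \ref{calc}(b) to $\psi_1,\dots,\psi_p,G$, and call the weights $\alpha_1,\dots,\alpha_p,\mu$. We obtain
\[
0\in\partial\Big(\sum_i\lambda_i\varphi_i(\cdot,u)+\mu G\Big)(\bar x),\qquad\lambda_i:=\alpha_i+\frac r{pL}\sum_l\alpha_l.
\]
By \eqref{dG} and CQ2, the $\alpha_l$ do not all vanish, so every $\lambda_i$ is positive. Now apply the sum rule and normalize.

(c) Let $u\in\U^r$, and let $N_i$ be Clarke's normal cone to $\epi f_i$ at $(\bar x,f_i(\bar x))$. For integers $m\ge1$, define
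\[
E_m:=\Big\{\sum_i(z_i^*-\alpha_iu_i):\ (z_i^*,-\alpha_i)\in N_i,\ \|z_i^*\|\le m,\ \alpha_i\ge0,\ \sum_i\alpha_i=1\Big\}.
\]
The sets $E_m$ and $D_m:=E_m+mC$ are weak$^*$ compact and convex, and they increase with $m$. For $w\in r\B$, apply (a) to the scenario $(u_i+w)_{i\in I}$. By \eqref{cqinf}, $\sum_i\lambda_i>0$, and division by this sum shows that $w\in D_m$ for some $m$.

By Baire's theorem, some $D_m$ contains a ball $w_0+2\delta\B$ with $\|w_0\|\le r$ and $\delta>0$. Increasing $m$, we may assume that $-w_0\in D_m$, and then $\delta\B\subseteq D_m$ by convexity. Since $C=\cl\co K_0$, Lemma \ref{series} with $A=E_m$ and $S=m\co K_0$ gives
\[
\tfrac\delta2\B\subseteq E_m+\scone K.
\]
Pick $a_i\in\partial f_i(\bar x)$, and take $\tau>0$ so small that $-\tau\sum_i(a_i-u_i)\in\frac\delta2\B$. Then, for some $z_i^*$ and $\alpha_i$ as in the definition of $E_m$,
\[
0\in\sum_i\big(z_i^*+\tau a_i-(\alpha_i+\tau)u_i\big)+\scone K.
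\]
As $N_i$ is a convex cone containing $(a_i,-1)$, the vector $(z_i^*+\tau a_i)/(\alpha_i+\tau)$ lies in $\partial^Cf_i(\bar x)$. Dividing by $1+p\tau$ gives \eqref{rep} with $\lambda_i=(\alpha_i+\tau)/(1+p\tau)$.
\end{proof}

\begin{remark}
For Lipschitz objectives, \eqref{cqinf} is CQ2. For other objectives CQ2 does not exclude $\lambda=0$, so the last assertion of \cite[Theorem 12]{rs} needs a condition such as \eqref{cqinf}. To see this, take $X=\R$, $f_1(x)=f_2(x)=-\sqrt[3]x$, the single constraint $x\le0$, and $\U_i=[-1,1]$. The point $0$ is locally highly robust, and all hypotheses of that theorem hold, including CQ2. But $\partial f_i(0)=\emptyset$, which forces $\lambda=0$.

We do not know whether $\partial^Cf_i(\bar x)$ can be replaced by $\partial f_i(\bar x)$ in Theorem \ref{asp}(c) when these two sets differ.
\end{remark}

Next we show that the hypotheses of Theorem \ref{main} cannot be relaxed. By a \emph{test problem} we mean a problem with $\bar x=0$, $q=1$, and
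\[
g_1(x,v)=\langle v,x\rangle\quad(v\in\V),\qquad f_i=\alpha\|\cdot\|,\qquad\U_i=c+r\B.
\]
Here $\V\subseteq X^*$ is bounded, $\alpha\ge0$, $r>0$, and
\[
0\notin\cl^*\co\V,\qquad c+r\B\subseteq\alpha\B+\cl^*\co\V.
\]
The last inclusion holds in particular if $\alpha=r$ and $c\in\cl^*\co\V$. It gives $\langle u_i,x\rangle\le\alpha\|x\|$ for all $x\in\Omega$ and $u\in\U$, so $0$ is a highly robust weakly efficient solution. Moreover, $K=\V$ and $G=\sigma_K$, so \eqref{est}, CQ2, and CQ3 hold. If $\V$ is weak$^*$ compact, then (H2) and conditions (i)--(iii) of \cite[Theorem 12]{rs} hold for the weak$^*$ topology.

In a test problem we take $A_i=\partial^Cf_i(0)=\alpha\B$. A representation of a scenario $(u_0,\dots,u_0)$ then amounts to
\begin{equation}\label{test}
\Big\|u_0-\sum_k\mu_kv_k\Big\|\le\alpha,\qquad v_k\in\V.
\end{equation}

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(a)] If $X$ is not reflexive, some test problem has an interior scenario with no discrete KKT representation.
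\item[(b)] If $X$ contains a copy of $\ell_1$, the same is true with $\V$ weak$^*$ compact.
\item[(c)] If $X$ is not B-convex, then for each $n$ there are a test problem with finite $\V$ and a scenario all of whose representations satisfy $\sum_{k>n}\mu_k\ge\frac14$. The constants $r=\frac18$, $L=\frac98$, $L_g=1$, and the bound $\kappa\le2$ do not depend on $n$.
\item[(d)] If $\dim X=\infty$, some test problem with weak$^*$ compact $\V$ and $f_i=0$ has an interior scenario with no finite representation.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $H\subseteq X^*$ be the kernel of an element of $X^{**}\setminus X$. It is norm closed but not weak$^*$ closed. By the Krein--\v Smulian theorem, there is $c'\in\cl^*(H\cap\B)\setminus H$. Take $e^*\in H$ with $\|e^*\|=2$, and put
\[
\V:=e^*+(H\cap\B),\qquad c:=e^*+c',\qquad\alpha=r:=\tfrac12\dist(c;H).
\]
This defines a test problem. Since $\scone\V\subseteq H$, \eqref{test} fails for $u_0=c$.

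(b) We adapt the usual example for the converse of Haydon's theorem. Let $T:\ell_1\to X$ be an isomorphic embedding, and let $Q:\ell_1\to C[0,1]$ be a quotient map, so that $Q^*$ is an isometry. As $T^*$ is surjective, $T^*(R\B)$ contains the unit ball of $\ell_\infty$ for some $R$. With $\delta_t$ the Dirac measure at $t$, the set
\[
\V:=\{v\in R\B:\ T^*v=Q^*\delta_t\text{ for some }t\in[0,1]\}
\]
is weak$^*$ compact, and $T^*\V$ contains every $Q^*\delta_t$. If $Q\xi\equiv1$, then $\langle v,T\xi\rangle=1$ on $\V$, so $0\notin\cl^*\co\V$.

Lebesgue measure $\nu$ is a weak$^*$ limit of averages of Dirac measures, and $T^*(\cl^*\co\V)$ is weak$^*$ compact and convex. So there is $c\in\cl^*\co\V$ with $T^*c=Q^*\nu$. Put $\alpha=r:=1/(2\|T\|)$. If \eqref{test} held for $u_0=c$, with $T^*v_k=Q^*\delta_{t_k}$, we would get the contradiction
\[
1\le\Big\|\nu-\sum_k\mu_k\delta_{t_k}\Big\|=\Big\|T^*\Big(c-\sum_k\mu_kv_k\Big)\Big\|\le\tfrac12.
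\]

(c) We use the standard obstruction to Maurey's lemma; cf.\ \cite{bru}. Since $X^*$ is not B-convex, there are $w_1,\dots,w_{2n}\in\B$ with $\|\sum a_lw_l\|\ge\frac12\sum|a_l|$ for all scalars $a_l$. Let $\V$ consist of these vectors, let $u_0=c$ be their mean, and let $\alpha=r=\frac18$. Then $\kappa\le2$ by Proposition \ref{cqs}(a). If $m_l$ is the total weight of $w_l$ in \eqref{test}, then $\sum_l|m_l-\frac1{2n}|\le\frac14$. The first $n$ terms miss at least $n$ of the vectors $w_l$, and these carry a total weight of at least $\frac12-\frac14$.

(d) Choose $e_n\in X$ and $e_n^*\in X^*$, $n\ge1$, with $\|e_n^*\|=1$ and $\langle e_n^*,e_m\rangle=\delta_{nm}$. Fix $c$ with $\|c\|=2$, and put
\[
\V:=\{v\in c+\B:\ \langle v,e_n\rangle\in2^{-n-1}\mathbb Z\text{ for all }n\}.
\]
This set is weak$^*$ compact, and $0\notin\cl^*\co\V$. Each point of $c+\frac12\B$ can be moved into $\V$ by adding a vector $\sum_nt_ne_n^*$ with $|t_n|\le2^{-n-2}$, whose norm is at most $\frac14$. Hence $\sigma_\V(d)\ge\langle c,d\rangle+\frac14\|d\|$ for all $d$, and we obtain a test problem with $\alpha=0$ and $r=\frac14$.

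Now choose $u_0=c+\sum_nt_ne_n^*$, with $\sum_n|t_n|<\frac14$, so that the numbers $\langle u_0,e_n\rangle$ are linearly independent over $\mathbb Q$. This can be done inductively, since at each step only countably many values of $t_n$ are excluded. If $u_0=\sum_{k=1}^m\mu_kv_k$ with $v_k\in\V$, all these numbers would lie in the rational span of $\mu_1,\dots,\mu_m$. This is impossible.
\end{proof}

The restriction to interior scenarios is needed even in a Hilbert space.

\begin{example}\label{bdry}
Let $X$ be the Hilbert space $\R\times H^1(0,1)$, and define
\[
\langle v_t,(a,h)\rangle:=h(t),\qquad\langle c,(a,h)\rangle:=\int_0^1h(t)\,dt,\qquad\langle e^*,(a,h)\rangle:=a.
\]
The compact set $\V:=\{v_t:t\in[0,1]\}$ and $\alpha=r=1$ give a test problem. Consider the boundary point $u_0:=c+e^*$ of $\U_i$. If \eqref{test} holds, then $u_0-\sum_k\mu_kv_{t_k}$ has norm at most one and takes the value one at $(1,0)$, so it equals $e^*$. Hence $\int_0^1h=\sum_k\mu_kh(t_k)$ for all $h\in H^1(0,1)$, and by density for all continuous $h$. This is impossible, because Lebesgue measure has no atoms.
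\end{example}

In Theorem \ref{main}, the bound on $\sum_k\mu_k$ depends on the objectives only through $L$ and $r$. The next theorem shows that CQ3 is necessary for any such bound, in every Banach space and even if weak$^*$ closures are allowed.

\begin{theorem}\label{cqnec}
If CQ3 fails, there is $L>0$ with the following property. For each $M>0$ there is a convex $L$-Lipschitz function $f_0$ such that $\bar x$ is a local highly robust weakly efficient solution for $f_i=f_0$ and $\U_i=\B$, $i\in I$, while $0\notin\partial^Cf_0(\bar x)+MC$.
\end{theorem}
\begin{proof}
Choose $\varepsilon\in(0,1)$ with $\kappa(\varepsilon)=\infty$, and put $L:=1+2/\varepsilon$. Given $M$, there is a unit vector $d$ with $\rho(d)>Ms(d)+\varepsilon$. Then $Ms(d)<1$, and there is $t_0>0$ such that $\dist(\bar x+td;\Omega)\ge\varepsilon t$ for $0\le t\le t_0$. Let $f_0(\bar x+z):=h(z)$, where $h$ is the function of Lemma \ref{ray} with $\beta=-1$.

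Suppose that $\bar x+z\in\Omega$ and $\|z\|\le(1-\varepsilon)t_0$. Then $\|z-td\|\ge\varepsilon t$ for all $t\ge0$: for $t\le t_0$ by the choice of $t_0$, and for $t>t_0$ by the triangle inequality. Hence
\[
L\|z-td\|-t\ge\|z-td\|+t\ge\|z\|.
\]
So $h(z)\ge\|z\|$, which proves local high robustness. On the other hand, the support function of $\partial^Cf_0(\bar x)+MC$ takes the value $-1+Ms(d)<0$ at $d$.
\end{proof}

We close this section with the converse of Theorem \ref{main}. In place of generalized convexity, we use two first-order conditions.
\begin{itemize}
\item[(R1)] Each $f_i$ is Lipschitz around $\bar x$, and $f_i(\bar x+z)\ge f_i(\bar x)+f_i^+(\bar x;z)-o(\|z\|)$ as $z\to0$.
\item[(R2)] $s(x-\bar x)=o(\|x-\bar x\|)$ as $x\to\bar x$ in $\Omega$.
\end{itemize}
A Lipschitz function satisfies (R1) if it is convex or Fr\'echet differentiable at $\bar x$. In finite dimensions, directional differentiability suffices. Condition (R2) holds if the active functions $g_j(\cdot,v)$ are convex, or strictly differentiable at $\bar x$ uniformly in $v$. In finite dimensions, it suffices that each of them is Clarke regular at $\bar x$.

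\begin{lemma}\label{growth}
Assume CQ3, (R1), and (R2). Let $\mathcal W\subseteq(X^*)^p$ be bounded, let $\gamma>0$, and suppose that
\begin{equation}\label{lin}
\max_i\{f_i^+(\bar x;d)-\langle u_i,d\rangle\}\ge\gamma\|d\|\qquad\text{for all }d\in\Lambda,\ u\in\mathcal W.
\end{equation}
Then $\bar x$ has a neighbourhood $\mathcal B$ such that $\max_i\varphi_i(x,u)\ge\frac\gamma2\|x-\bar x\|$ for all $x\in\Omega\cap\mathcal B$ and $u\in\mathcal W$.
\end{lemma}
\begin{proof}
We first show that $\dist(d;\Lambda)\le\rho(d)$ for every $d\in X$. Choose $t_n\downarrow0$ and $d_n$ with $\bar x+t_nd_n\in\Omega$ and $\|d_n-d\|\to\rho(d)$. The sequence $d_n$ is bounded, so $s(d_n)\to0$ by (R2), and then $\rho(d_n)\to0$ by CQ3. Thus, for each $\eta>0$, there is $d'$ with
\[
\|d'-d\|\le\rho(d)+\eta,\qquad s(d')\le\eta,\qquad\rho(d')\le\eta.
\]
Repeat this from $d'$ with $\eta/2$, then with $\eta/4$, and so on. We obtain a Cauchy sequence whose limit lies in $\Lambda$, within distance $\rho(d)+4\eta$ of $d$. The claim follows.

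Combining the claim with \eqref{cq3} and (R2), we get $\dist(x-\bar x;\Lambda)=o(\|x-\bar x\|)$ as $x\to\bar x$ in $\Omega$. Both sides of \eqref{lin} are Lipschitz in $d$, uniformly in $u\in\mathcal W$. Hence \eqref{lin} holds at $d=x-\bar x$ up to an error $o(\|x-\bar x\|)$ that is uniform in $u$. Condition (R1) completes the proof.
\end{proof}

\begin{theorem}\label{char}
Assume (S), CQ3, (R1), and (R2), and let the sets $\U_i$ be bounded and open. The following are equivalent.
\begin{itemize}
\item[(a)] The point $\bar x$ is a local weakly efficient solution of $(P_u)$ for every $u\in\U$.
\item[(b)] Every $u\in\U$ has a discrete KKT representation with respect to every choice of upper convex approximations $A_i$ of the $f_i$ at $\bar x$.
\item[(c)] For each $r>0$ there is a neighbourhood $\mathcal B$ of $\bar x$ such that $\max_i\varphi_i(x,u)\ge\frac r2\|x-\bar x\|$ for all $x\in\Omega\cap\mathcal B$ and $u\in\U^r$.
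\item[(d)] For each $r>0$, $\bar x$ is a local highly robust strictly efficient solution of $(P_{\U^r})$.
\end{itemize}
If the $f_i$ are Clarke regular at $\bar x$, the single choice $A_i=\partial^Cf_i(\bar x)$ suffices in (b).
\end{theorem}
\begin{proof}
Since $\U=\bigcup_{r>0}\U^r$, Theorem \ref{main} gives (a)$\Rightarrow$(b), and (c)$\Rightarrow$(d)$\Rightarrow$(a) is immediate.

Assume (b), and fix $u\in\U^r$ and a unit vector $d\in\Lambda$. Let $h_i$ be the function of Lemma \ref{ray} with $\beta=f_i^+(\bar x;d)$ and with $L$ a Lipschitz constant of $f_i$. For all $z$ and all $t\ge0$ we have $f_i^+(\bar x;z)\le\beta t+L\|z-td\|$, so $f_i^+(\bar x;\cdot)\le h_i$. Thus $A_i:=\partial^Ch_i(0)$ is an upper convex approximation of $f_i$ with
\[
\sigma_{A_i}(d)=f_i^+(\bar x;d).
\]
In the regular case, $A_i=\partial^Cf_i(\bar x)$ has the same property.

Choose $w\in\B$ with $\langle w,d\rangle=1$, and evaluate at $d$ a representation of the scenario $(u_i+rw)_{i\in I}$. As $\langle y_k^*,d\rangle\le0$ for all $k$, we obtain
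\[
\sum_i\lambda_i\langle u_i,d\rangle+r\le\sum_i\lambda_if_i^+(\bar x;d).
\]
So \eqref{lin} holds with $\mathcal W=\U^r$ and $\gamma=r$, and Lemma \ref{growth} gives (c).
\end{proof}

\section{High Robustness With Special Uncertainty Sets}\label{s5}

We finally specialize the results to the families of uncertainty sets considered in \cite{rs}.

\subsection{Ball and Ellipsoidal Uncertainty Sets}

Let $E\subseteq X^*$ be a bounded convex set with $0$ in its interior, such as a ball or an ellipsoid. Given centres $\hat u_i\in X^*$ and scales $\beta_i>0$, put $\U_i(t):=\hat u_i+t\beta_iE$. The \emph{local radius of high robustness} $R(\bar x)$ is the supremum of all $t>0$ for which $\bar x$ is a local highly robust weakly efficient solution of $(P_{\U(t)})$. We use the convention $\sup\emptyset=0$. Related radii in $\R^n$ are studied in \cite{gob,rn}. The next formula replaces all the scenario-wise conditions by a single inclusion that contains no closure.

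\begin{theorem}
Assume (S), CQ3, (R1), and (R2), and let the $f_i$ be Clarke regular at $\bar x$. Then
\[
R(\bar x)=\sup\{t>0:tE\subseteq D\},\qquad D:=\co\bigcup_{i\in I}\beta_i^{-1}\big(\partial^Cf_i(\bar x)-\hat u_i\big)+\scone K.
\]
\end{theorem}
\begin{proof}
Let $0<t'<t$. Suppose first that $\bar x$ is locally highly robust for $\U(t)$. For $w\in t'E$, the scenario $(\hat u_i+\beta_iw)_{i\in I}$ is interior for $\U(t)$. Theorem \ref{main} gives
\[
\Big(\sum_i\lambda_i\beta_i\Big)w\in\sum_i\lambda_i\big(\partial^Cf_i(\bar x)-\hat u_i\big)+\scone K.
\]
Dividing by $\sum_i\lambda_i\beta_i$ shows that $w\in D$. Thus $t'E\subseteq D$.

Conversely, let $tE\subseteq D$ and $d\in\Lambda$. Comparing support functions at $d$, we find an index $i$ with $f_i^+(\bar x;d)-\langle\hat u_i,d\rangle\ge t\beta_i\sigma_E(d)$. For $u\in\U(t')$, it follows that
\[
f_i^+(\bar x;d)-\langle u_i,d\rangle\ge(t-t')\beta_i\sigma_E(d).
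\]
Since $E$ contains a ball around $0$, \eqref{lin} holds with $\mathcal W=\U(t')$ and some $\gamma>0$. By Lemma \ref{growth}, $\bar x$ is locally highly robust for $\U(t')$.
\end{proof}

\subsection{Polyhedral Uncertainty Sets}

A finite list of scenarios has no interior points. Our results still apply to it through its convex hull, by an observation in the spirit of \cite[Theorem 17]{rs}. Put $\widehat\U_i:=\cl^*\co\U_i$.

\begin{theorem}
Let $\bar x$ be a local highly robust weakly efficient solution of $(P_\U)$.
\begin{itemize}
\item[(a)] The point $\bar x$ is also such a solution of $(P_{\widehat\U})$. Hence Theorems \ref{main} and \ref{asp} hold with $\widehat\U$ in place of $\U$.
\item[(b)] Suppose that $\dim X<\infty$, the $\widehat\U_i$ are polytopes, the $f_i$ are Lipschitz around $\bar x$, and $\Lambda\subseteq T(\bar x;\Omega)$. For each $r>0$ there is one finite set $F\subseteq K$ such that every $u\in\widehat\U^{\,r}$ has a discrete KKT representation with respect to the sets $\partial^Cf_i(\bar x)$, with all $\lambda_i>0$ and all $y_k^*\in F$.
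\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $\U$ is a product, some $u\in\U$ makes all $\varphi_i(x,u)$ negative if and only if
\[
f_i(x)-f_i(\bar x)<\sigma_{\U_i}(x-\bar x)\qquad\text{for all }i\in I.
\]
The sets $\U_i$ and $\widehat\U_i$ have the same support function.

(b) CQ3 holds by Proposition \ref{cqs}(c). As $\widehat\U$ is bounded, the constants $L$ and $M$ of Theorem \ref{main} can be taken the same for all $u\in\widehat\U^{\,r}$. The set $K$ is totally bounded, and the set $F$ of Remark \ref{tb} depends only on $K$, $r$, and $M$.
\end{proof}

\end{document}
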